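# The Limit Distribution of Maximum Score Estimators with a Piecewise Polynomial Nuisance Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the limit distribution of estimators that maximize an unsmoothed score criterion jointly over a finite dimensional parameter and an unknown function of $d$ covariates. We assume random sampling, bounded covariates, smooth conditional densities, quadratic identification, and Hölder smoothness of order $\alpha>d/2$. The function is fitted by piecewise polynomials on $q$ cubes, with $q$ between $n^{d/(3\alpha+d)}$ and $n^{2/5-\epsilon}$. The parameter estimate converges at the exact rate $n^{-1/3}$, and its limit is the maximizer of a Gaussian process with parabolic drift. For a scalar parameter the limit is a multiple of Chernoff's distribution, and we give feasible confidence intervals. Estimating the function can be strictly better than knowing it. The proof rests on a limit theorem for multiparameter Brownian fields near their maximum.

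## 1 Introduction

We study estimators that maximize a discontinuous criterion jointly over a finite dimensional parameter $\theta$ and an unknown function $h$, both of which lie inside an indicator. Our aim is the distribution of $\hat\theta$.

The leading example is the binary choice model $Y=1\{X_1'\theta+h(X_2)-U\ge\varepsilon\}$, where $\varepsilon$ has conditional median zero. This is the model of Manski (1975) with a nonparametric term in the threshold; see Matzkin (1994) for related specifications. The natural estimator maximizes the hit rate, the fraction of choices predicted correctly. A second example is the choice of a treatment rule by maximizing empirical welfare [Kitagawa and Tetenov (2018)], when the eligibility threshold depends flexibly on some covariates.

Chen, Linton and Van Keilegom (2002) give a root-$n$ theory for non-smooth criteria containing a preliminary estimate of $h$. They name nonparametric threshold models as a possible application, and they leave simultaneous estimation aside. Chen and Pouzo (2009) treat simultaneous estimation in root-$n$ problems. The examples above belong instead to the cube root class, for which Kim and Pollard (1990) give the limit in fixed dimension. Chen, Lee and Sung (2014), Seo and Otsu (2018) and Delsol and Van Keilegom (2020) allow a preliminary nuisance estimate, under conditions that make its effect on the localized empirical process negligible. Mukherjee, Banerjee and Ritov (2021) obtain rates for the whole coefficient vector in growing dimension. One can also smooth the criterion, which changes the estimator and yields faster rates [Horowitz (1992), Krief (2014)]. We know of no limit distribution for the unsmoothed joint maximizer when $h$ is infinite dimensional.

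The usual stochastic equicontinuity argument is not suited to this problem. With $q$ local nuisance parameters, optimizing over $h$ moves the criterion on the scale $(q/n)^{2/3}$, while $\hat\theta$ is determined on the much smaller scale $n^{-2/3}$. Moreover, $\hat h$ is fitted to the very jumps of the criterion that determine $\hat\theta$.

In this paper we find the limit when $h$ is fitted by piecewise polynomials of any fixed degree. Under the conditions of Theorem 1, which require smoothness $\alpha>d/2$ and restrict the number of pieces, the profiled criterion converges to a Gaussian process with parabolic drift. Fitting $h$ affects the covariance of this process to first order. The covariance is determined by a Brownian field in the neighbourhood of its own maximum, and our main technical result is that the required local limit exists in any number of parameters.

Section 2 defines the estimators, and Section 3 gives the limit theorem and confidence intervals. Section 4 contains the results on Gaussian fields. Section 5 treats binary choice. All proofs are in the Appendix.

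## 2 A General Class of Estimators

The data are $n$ independent copies of $(U,X,\xi)$, where $U\in\mathbb R$, $X=(X_1,X_2)\in\mathbb R^k\times[0,1]^d$ and $|\xi|\le1$. The criterion is

$$M_n(\theta,h)=\frac1n\sum_{i=1}^n\xi_i\,1\{U_i<X_{1i}'\theta+h(X_{2i})\}.$$

Maximum score corresponds to $\xi=2Y-1$.

Fix an integer $b\ge0$ and a constant $K\ge1$. Partition $[0,1]^d$ into $q=q_n$ congruent cubes $I_1,\dots,I_q$. Let $\mathcal H_n$ consist of the functions bounded by $K$ in absolute value that are polynomials of degree at most $b$ on each cube. The estimator $(\hat\theta,\hat h)$ is any measurable maximizer of $M_n$ over $\Theta\times\mathcal H_n$. The profiled criterion splits over the cubes:

$$S(\theta)\equiv n\max_{h\in\mathcal H_n}M_n(\theta,h)=\sum_{j=1}^qS_j(\theta),$$

where $S_j$ is the maximized sum over the observations in $I_j$.

Let $(\theta_o,h_o)$ be the true values, and put $e=U-X_1'\theta_o-h_o(X_2)$. Write $f(v\mid X,\xi)$ for the conditional density of $e$, and define

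$$\mu(x,v)=E[\xi1\{e<v\}\mid X=x],\qquad \omega(x)=-\partial_v^2\mu(x,0),\qquad \sigma^2(x)=E[\xi^2f(0\mid X,\xi)\mid X=x],$$

$$g_o(X_2)=\frac{E[\omega(X)X_1\mid X_2]}{E[\omega(X)\mid X_2]},\qquad \Gamma=E\big[\omega(X)\{X_1-g_o(X_2)\}\{X_1-g_o(X_2)\}'\big].$$

We write $C^\alpha$ for the Hölder space of order $\alpha$ on $[0,1]^d$ and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes a positive constant whose value may change.

## 3 The Distribution Theory

### 3.1 The limit distribution

**Theorem 1.** *Suppose that $\theta_o$ is interior to the compact set $\Theta$, and that:*

1. *$X$ has a density $p_X\in[1/K,K]$ with respect to $\pi(dx_1)\,dx_2$. Here $\pi$ is a probability measure whose support is bounded and not contained in an affine hyperplane.*
2. *$f\le K$. For $|v|\le1/K$ we have $f\ge1/K$, and $\partial_vf$ is bounded by $K$ and $K$-Lipschitz in $v$.*
3. *$\mu(x,0)-\mu(x,v)\ge\min(v^2,1)/K$ for all $x,v$.*
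4. *$p_X$, $\omega$ and $\sigma^2$ are Hölder continuous in $x_2$ with some exponent $\beta>0$, uniformly in $x_1$. The function $h_o$ and the components of $g_o$ belong to $C^\alpha$ with $d/2<\alpha\le b+1$, and $\sup|h_o|<K$.*
5. *$n^{d/(3\alpha+d)}=O(q)$, and $q=O(n^{2/5-\epsilon})$ for some $\epsilon>0$.*

*Then there is a continuous centered Gaussian process $G$ with $G(0)=0$ and $E[G(u)-G(u')]^2=\kappa(u-u')$ such that*

$$n^{-1/3}\{S(\theta_o+n^{-1/3}u)-S(\theta_o)\}\Longrightarrow G(u)-\tfrac12u'\Gamma u$$

*uniformly on compact sets, and*

$$n^{1/3}(\hat\theta-\theta_o)\Longrightarrow\arg\max_u\{G(u)-\tfrac12u'\Gamma u\}.$$

*The function $\kappa$, given in (2) below, satisfies $\kappa(su)=|s|\kappa(u)$ for real $s$, and*

$$|u|/C\le\kappa(u)\le\inf_{m(\cdot)}E\big[\sigma^2(X)\,|u'X_1-m(X_2)|\big].\tag{1}$$

**Remark 1:** (i) The lower bound in (1) makes the limit nondegenerate, so the rate $n^{-1/3}$ is exact. The limit is the same for every admissible sequence $q_n$.

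(ii) Condition 5 can be met because $\alpha>d/2$. It allows the choice of $q$ that balances the approximation error $q^{-\alpha/d}$ against $(q/n)^{1/3}$. For indicator functions, the entropy condition of Chen, Linton and Van Keilegom (2002, Remark 3) requires $\alpha>d$.

(iii) The exponent $2/5$ comes from a normal approximation within each cube. We do not claim that it is sharp.

### 3.2 A formula for the covariance

Let $\phi(\zeta)$, $\zeta\in[0,1]^d$, be the vector of the $p$ monomials of degree at most $b$. For $x\in[0,1]^d$, let $W_x(t,c)$ be the centered Gaussian field on $\mathbb R^k\times\mathbb R^p$ that vanishes at the origin and whose increment over a displacement $(t,c)$ has variance

$$D_x(t,c)=\iint\big|t'\{x_1-g_o(x)\}+c'\phi(\zeta)\big|\,\sigma^2(x_1,x)\,p_X(x_1,x)\,\pi(dx_1)\,d\zeta.$$

Then

$$\kappa(t)=\int\lim_{\lambda\downarrow0}E\Big[\max_c\{W_x(t,c)-\lambda|c|^2\}-\max_c\{W_x(0,c)-\lambda|c|^2\}\Big]^2dx.\tag{2}$$

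Theorem 4 shows that the limit exists. We have no closed form for it, but none is needed for inference.

### 3.3 Confidence intervals

For a fixed $w\in\mathbb R^k$ and a sequence $s_n\to\infty$ with $s_n\le q^{1/3}$, define

$$\hat\kappa(w)=n^{-2/3}\sum_{j=1}^q\{S_j(\hat\theta+n^{-1/3}w)-S_j(\hat\theta)\}^2,$$

$$\hat\Gamma(w)=\frac{2S(\hat\theta)-S(\hat\theta+n^{-1/3}s_nw)-S(\hat\theta-n^{-1/3}s_nw)}{n^{1/3}s_n^2}.$$

**Theorem 2.** *Under the conditions of Theorem 1, $\hat\kappa(w)\to\kappa(w)$ and $\hat\Gamma(w)\to w'\Gamma w$ in probability. If $k=1$, then*

$$\left(\frac{n\hat\Gamma(1)^2}{4\hat\kappa(1)}\right)^{1/3}(\hat\theta-\theta_o)\Longrightarrow\arg\max_u\{\mathbb B(u)-u^2\},$$

*where $\mathbb B$ is standard two-sided Brownian motion.*

**Remark 2:** The limit is Chernoff's distribution, whose quantiles give asymptotically exact intervals. For any $k$, Theorem 1 also supplies the limit law that the subsampling theorem of Politis and Romano (1994) requires.

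## 4 Gaussian Processes

### 4.1 Definitions and standard facts

Let $\varpi$ be a measure of mass at most $K$ on a space $\mathcal X$, and let $\psi:\mathcal X\to\mathbb R^{k+p}$ satisfy $|\psi|\le K$. Assume that

$$D(\gamma)\equiv\int|\gamma'\psi|\,d\varpi\ge|\gamma|/K\qquad\text{for all }\gamma=(t,c).$$

Let $\mathbb W$ be white noise on $\mathcal X\times\mathbb R$ with intensity $\varpi(dx)\,dv$, and let $\|\cdot\|$ be the corresponding $L_2$ norm. For $B\in L_2$, the shifted noise $\mathbb W+B$ maps $B'$ to $\mathbb W(B')+\langle B,B'\rangle$. Put

$$\chi_\gamma(x,v)=1\{v<\gamma'\psi(x)\}-1\{v<0\},\qquad W(\gamma)=\mathbb W(\chi_\gamma).$$

The field $W$ has a continuous version and stationary increments, with $E[W(\gamma)-W(\gamma')]^2=D(\gamma-\gamma')$. The fields $W_x$ are of this form. By Dudley's bound and Gaussian concentration, $\sup_{|\gamma|\le R}|W|/\sqrt R$ has sub-Gaussian tails, uniformly in $R$.

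We use the following known results.

**Lemma G:** *(a) [Sudakov–Fernique; Adler and Taylor (2007, Theorem 2.2.3).] If two Gaussian vectors have the same mean, and each difference of coordinates of the first has variance no larger than that of the second, then the expected maximum of the first is no larger.*

*(b) [Cameron–Martin.] $EF(\mathbb W)=E[F(\mathbb W-B)\exp\{\mathbb W(B)-\|B\|^2/2\}]$ for bounded measurable $F$.*

*(c) Suppose that $|F(\mathbb W+B)-F(\mathbb W)|\le L\|B\|$ for all $B$. Then $Ee^{2F}\le e^{2L^2}(Ee^F)^2$, by Gaussian concentration. Also $\operatorname{var}(F\mid\mathcal A)\le L^2$ for every event $\mathcal A$ of positive probability defined by finitely many linear inequalities in $\mathbb W$ [Brascamp and Lieb (1976)].*

*(d) [Kim and Pollard (1990, Lemma 2.6).] A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer.*

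### 4.2 The field near its maximum

Let $H=W+m$ on an index set $T$, where $m$ is nonrandom, and let $\hat\gamma$ be the maximizer. Define

$$\operatorname{gap}(\ell)=H(\hat\gamma)-\sup\{H(\gamma):\gamma\in T,\ |\gamma-\hat\gamma|\ge\ell\}.$$

**Theorem 3.** *Suppose either that $T$ is finite and $m$ is arbitrary, or that $T$ is a closed subset of $\{t_1,t_2\}\times\mathbb R^p$ and $m(t,c)=-c'\Omega c$ with $\Omega$ positive definite. Then for all $\ell,y>0$ and $w\in\mathbb R^{k+p}$,*

$$\Pr\{\operatorname{gap}(\ell)\le y\sqrt\ell\}\le Cy,\qquad |E\{W(\hat\gamma+w)-W(\hat\gamma)\}|\le C|w|^{1/2},$$

*where $C$ depends only on $K$ and $k+p$.*

For positive definite $\Omega$, define

$$\Delta_\lambda(t)=\max_c\{W(t,c)-\lambda c'\Omega c\}-\max_c\{W(0,c)-\lambda c'\Omega c\}.$$

**Theorem 4.** *As $\lambda\downarrow0$, $\Delta_\lambda(t)$ converges in distribution and its second moment converges. The limits do not depend on $\Omega$. The function $\kappa_W(t)=\lim E\Delta_\lambda(t)^2$ satisfies $\kappa_W(st)=|s|\kappa_W(t)$ and*

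$$|t|/C\le\kappa_W(t)\le\min_cD(t,c),$$

*with $C$ depending only on $K$ and $k+p$. Moreover, $E\Delta_\lambda(t)^2\le D(t,0)$ for every $\lambda$.*

**Remark 3:** For one-parameter processes, limits obtained by zooming in at the maximum are known [Asmussen, Glynn and Pitman (1995), Ivanovs (2018)]. Their proofs use path decompositions that are unavailable with several parameters. We use instead that the event "the maximum is at $c$" is convex. Applying Lemma G(c) to a Gaussian field conditioned to stay on one side of a wall is familiar from work on entropic repulsion, e.g., Deuschel and Giacomin (1999).

## 5 An Example

Let $Y=1\{X_1'\theta_o+h_o(X_2)-U\ge\varepsilon\}$ with $\operatorname{med}(\varepsilon\mid U,X)=0$, and take $\xi=2Y-1$. Write $f_e(v\mid x)$ for the density of $e$ given $X=x$, and $\eta(v,x)=\Pr(Y=1\mid e=v,X=x)$.

**Proposition 1.** *Suppose that, uniformly in $x$:*

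1. *$f_e$ is bounded, and is bounded away from zero near $v=0$.*
2. *Near $v=0$, both $f_e$ and $\eta$ have bounded Lipschitz derivatives in $v$.*
3. *$\partial_v\eta(0,x)$ is negative and bounded away from zero.*

*Then conditions 2 and 3 of Theorem 1 hold for $K$ large enough, with $\sigma^2(x)=f_e(0\mid x)$ and $\omega(x)=-2f_e(0\mid x)\,\partial_v\eta(0,x)$.*

Consider a design in which $X_1,X_2,U,\varepsilon$ are independent, $X_2$ is uniform, and $\varepsilon$ is standard normal. Let $U$ be uniform on an interval that contains the range of the true index in its interior. Let $X_1$ equal $3/4$ with probability $1/4$ and $-1/4$ otherwise. Then $\omega$ and $\sigma^2$ are constant and $g_o=0$.

With $h_o$ known, the Kim–Pollard limit has the same $\Gamma$, and $\sigma^2E|X_1|=3\sigma^2/8$ takes the place of $\kappa(1)$. Taking $m=-1/4$ in (1) gives $\kappa(1)\le\sigma^2/4$. The variance of the limit is proportional to $\kappa(1)^{2/3}$. Hence, under conditions 4 and 5, the joint estimator has a limiting variance at most $(2/3)^{2/3}<0.77$ times that of the estimator that knows $h_o$.

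## 6 Conclusion

With a piecewise polynomial nuisance function, the joint maximum score estimator has a limit of the Kim–Pollard form, with a different covariance that can be estimated from the profiled criterion. Our proof uses independence across cubes, as does the theory of averaged cube root estimators [Shi, Lu and Song (2018), Banerjee, Durot and Sen (2019)]. It does not cover splines with continuity constraints.

## 7 Appendix

We prove Theorems 3 and 4 first.

**Proof of Theorem 3.** Let $T$ be finite. Let $\mathcal B_\ell$ be the set of measurable $B(x,v)$ with $|B|\le1$ that vanish for $|v|>K\ell$ and have total variation at most 4 in $v$. Put $B_\gamma(x,v)=B(x,v-\gamma'\psi(x))$ and

$$A=\sup_{\ell>0}\ \sup_{B\in\mathcal B_\ell}\ell^{-1/2}E\,\mathbb W(B_{\hat\gamma}).$$

Since $\|B_\gamma\|^2\le C\ell$ and $T$ is finite, $A<\infty$. Since $\mathcal B_\ell=-\mathcal B_\ell$, $A$ also bounds the absolute values. We bound the gap in terms of $A$, and then $A$ in terms of the gap.

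Take $B=\operatorname{sign}(v)1\{|v|\le K\ell\}$. Then

$$\langle\chi_{\gamma'}-\chi_\gamma,B_\gamma\rangle=\int\min\{|(\gamma'-\gamma)'\psi|,K\ell\}\,d\varpi.$$

This is nonnegative, and it is at least $\ell/K$ when $|\gamma'-\gamma|\ge\ell$. So if $\hat\gamma=\gamma$ under $\mathbb W$, then under $\mathbb W-y\ell^{-1/2}B_\gamma$ we still have $\hat\gamma=\gamma$, and $\operatorname{gap}(\ell)\ge y\sqrt\ell/K$. Apply Lemma G(b), sum over $\gamma$, and use $e^x\ge1+x$:

$$\Pr\{\operatorname{gap}(\ell)\ge y\sqrt\ell/K\}\ge E\exp\{y\ell^{-1/2}\mathbb W(B_{\hat\gamma})-Cy^2\}\ge1-Ay-Cy^2.$$

Hence, for all $\ell,y>0$,

$$\Pr\{\operatorname{gap}(\ell)\le y\sqrt\ell\}\le C(1+A)y.\tag{3}$$

Now take any $B\in\mathcal B_\ell$ and put $O(\gamma)=\mathbb W(B_\gamma)$. The $L_1$ norm of $B_\gamma-B_{\gamma'}$ is at most $C\min(|\gamma-\gamma'|,\ell)$. The increments of $W+O$ therefore have variance at most $D(\gamma-\gamma')+C\min(|\gamma-\gamma'|,\ell)$.

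Let $O'(\gamma)=C\sqrt\ell\sum_i\mathbb U_i(\gamma_i/\ell)$, where the $\mathbb U_i$ are independent stationary Ornstein–Uhlenbeck processes, independent of $\mathbb W$. For $C$ large enough, Lemma G(a) gives

$$EO(\hat\gamma)\le E\max(H+O)-E\max H\le E\max(H+O')-E\max H.$$

Define

$$\Xi=\sup_{j\ge0}\Big(\ell^{-1/2}\sup_{|w|\le2^{j+1}\ell}O'(\hat\gamma+w)-j\Big)_+.$$

By independence and stationarity, the $j$th term exceeds $y$ with probability at most $C2^je^{-(j+y)^2/C}$. So $E\Xi\le C$. Splitting $T$ into dyadic shells around $\hat\gamma$ gives

$$\ell^{-1/2}\{\max(H+O')-\max H\}\le\Xi+\sum_{j\ge1}j\,1\{\operatorname{gap}(2^j\ell)\le j\sqrt\ell\}.$$

By (3),

$$A\le C+\sum_{j\ge1}j\min\{1,C(1+A)j2^{-j/2}\}\le C+C\log^2(2+A).$$

As $A$ is finite, this forces $A\le C$. The first assertion now follows from (3). The second follows by taking $B=\chi_w$ and $\ell=|w|$.

For closed $T$, use increasing finite subsets with dense union. Their maximizers converge almost surely to $\hat\gamma$, and are bounded by a random variable with all moments. Fatou's lemma, with $\ell/2$ in place of $\ell$, gives the first assertion. Dominated convergence gives the second. ∎

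**Proof of Theorem 4.** Write $H(t,c)=W(t,c)-\lambda c'\Omega c$, and let $\hat c_t$ maximize $H(t,\cdot)$.

*Step 1: bounds.* By stationarity of increments, $E\Delta_\lambda(t)=0$ and $\Delta_\lambda(-t)\overset d=-\Delta_\lambda(t)$. By scaling,

$$a^{-1/2}\Delta_\lambda(at)\overset d=\Delta_{\lambda a^{3/2}}(t)\qquad(a>0).\tag{4}$$

Likewise, the law of $\lambda^{2/3}\hat c_t$ is free of $\lambda$ and $t$, and has all moments.

Let $\mathcal N\sim N(0,D(t,0))$ be independent of $W$. On two copies of $\mathbb R^p$, compare the process $\{H(0,\cdot),H(t,\cdot)-y\}$ with $\{H(0,\cdot),H(0,\cdot)+\mathcal N-y\}$. Increments within a copy have equal variances. Across copies, $D(t,w)\le D(0,w)+D(t,0)$. Lemma G(a) yields

$$E(\Delta_\lambda(t)-y)_+\le E(\mathcal N-y)_+\qquad\text{for all real }y.$$

The means are equal, so $\Delta_\lambda(t)$ is dominated by $\mathcal N$ in the convex order. In particular,

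$$E\Delta_\lambda(t)^2\le D(t,0),\qquad E\Delta_\lambda(t)^4\le3D(t,0)^2.\tag{5}$$

Recentering the parabola on the second copy at a fixed $c_0$ changes its maximum by $O(\lambda^{1/3})$ in $L_2$. The same comparison then gives $\limsup_{\lambda\downarrow0}E\Delta_\lambda(t)^2\le D(t,c_0)$.

Next apply Theorem 3 on $T=\{0,t\}\times\mathbb R^p$. Since $|\Delta_\lambda(t)|\ge\operatorname{gap}(|t|)$, we get $E\Delta_\lambda(t)^2\ge|t|/C$. If $|\hat c_t-\hat c_0|>R|t|$, then $\operatorname{gap}(R|t|)\le|\Delta_\lambda(t)|$. By (5) and Theorem 3, splitting at the level $R^{1/4}|t|^{1/2}$,

$$\Pr(|\hat c_t-\hat c_0|>R|t|)\le CR^{-1/4}\qquad(R\ge1).\tag{6}$$

It remains to prove convergence in distribution, with a limit free of $\Omega$. The other assertions then follow from (4) and (5).

*Step 2: reduction.* Fix a unit vector $t$ and a 1-Lipschitz function $\varphi$ with $|\varphi|\le1$. Put $\nu(\lambda)=E\varphi(\Delta_\lambda(t))$. We shall prove the following claim.

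> For each $\epsilon>0$ there are $\lambda_\epsilon>0$ and $J_\epsilon<\infty$ with this property. If $\lambda,\lambda'\le\lambda_\epsilon$, $a_1\le1$ and $0<a_{i+1}\le a_i/2$, then $|\nu(\lambda a_i^{3/2})-\nu(\lambda'a_i^{3/2})|>\epsilon$ for at most $J_\epsilon$ indices $i$.

The claim implies convergence. Every sequence tending to zero has a subsequence that decreases this fast, so the claim gives $\nu(\vartheta s)-\nu(s)\to0$ as $s\downarrow0$, for each fixed $\vartheta\in(0,1]$. Choose $\lambda_m\downarrow0$ with $\nu(\lambda_m)\to\nu_0$. Then $\nu(\lambda_ma_i^{3/2})\to\nu_0$ for every $i$. Apply the claim to $\lambda_m$ and $\lambda_\epsilon$, and let $m\to\infty$. It follows that $|\nu(\lambda_\epsilon a_i^{3/2})-\nu_0|>\epsilon$ for at most $J_\epsilon$ indices. Since the sequence $a_i$ is arbitrary, $\limsup_{s\downarrow0}|\nu(s)-\nu_0|\le\epsilon$.

The proof of the claim also allows different matrices $\Omega$ in its two terms, so $\nu_0$ does not depend on $\Omega$.

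To prove the claim it suffices to consider finitely many $a_i$. For $R_1\ge1$ define

$$F_i(c)=\varphi\Big(a_i^{-1/2}\max_{|w|\le R_1a_i}\{W(a_it,c+w)-W(0,c)\}\Big).$$

By (4), (6) and $\lambda E|\hat c_0|\le C\lambda^{1/3}$, for $\lambda\le1$,

$$|\nu(\lambda a_i^{3/2})-EF_i(\hat c_0)|\le CR_1^{-1/4}+CR_1^2\lambda^{1/3}.\tag{7}$$

*Step 3: a random center.* Given $\mathbb W$, draw $z\in\mathbb R^p$ from the density

$$\Pi(z\mid\mathbb W)=e^{H(0,z)}\Big/\int e^{H(0,c)}\,dc.$$

We first show that $z-\hat c_0$ is tight, uniformly in $\lambda\le1$. For $|w|\le1$, Theorem 3 bounds the expectation of the nonnegative variable $H(0,\hat c_0)-H(0,\hat c_0+w)$ by $C$. By the inequalities of Jensen and Markov, $\int e^{H(0,c)-H(0,\hat c_0)}dc$ is therefore bounded away from zero in probability. Apply Theorem 3 on $\{0\}\times\mathbb R^p$. Except with probability $CR^{-1/4}$, we have $\operatorname{gap}(\ell)>\ell^{1/4}$ for all $\ell=R,2R,4R,\dots$. On that event the part of the integral over $|c-\hat c_0|>R$ is at most $\int_{|w|>R}e^{-(|w|/2)^{1/4}}dw$. Tightness follows.

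Fix $R_2\ge1$, and consider the strip

$$\mathcal S_z=\{(x,v):|v-(0,z)'\psi(x)|\le K(3R_2+R_1+1)\}.$$

Its measure $V$ does not depend on $z$. Given $z$, the law of the noise on $\mathcal S_z$ has density

$$L_z=E[\Pi(z\mid\mathbb W)\mid\mathbb W\text{ on }\mathcal S_z]\big/E\,\Pi(z\mid\mathbb W)$$

with respect to that of white noise. A shift $B$ supported on $\mathcal S_z$ changes every difference $H(0,c)-H(0,z)$ by at most $\sqrt V\|B\|$. So it changes $\log L_z$ by at most the same amount. Lemma G(c) gives, for every $z$ and $\lambda$,

$$EL_z^2\le e^{2V}.\tag{8}$$

*Step 4: conditioning on the location of the maximum.* For $c\in\delta\mathbb Z^p$, let $\mathcal A_c$ be the event that $W(0,c+w)<W(0,c)$ for all nonzero $w\in\delta\mathbb Z^p$ with $|w|\le2R_2$. Let $\hat c^\delta$ maximize $H(0,\cdot)$ over $\delta\mathbb Z^p$. Then $\hat c^\delta\to\hat c_0$ almost surely as $\delta\to0$.

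Apply Theorem 3 on this grid at all dyadic scales below $2R_2$. Except with probability $C\lambda^{1/4}\sqrt{R_2}$,

$$H(0,\hat c^\delta)-H(0,\hat c^\delta+w)>\lambda^{1/4}|w|$$

for all such $w$. The parabola contributes at most $C\lambda(|\hat c^\delta|+R_2)|w|$ to this difference, and $\lambda|\hat c_0|=O_p(\lambda^{1/3})$. So $\mathcal A_{\hat c^\delta}$ occurs with probability close to one when $\lambda$, and then $\delta$, are small. By stationarity, $\Pr(\mathcal A_c)>0$, and

$$m_i=E[F_i(c)\mid\mathcal A_c]$$

does not depend on $c$. By its definition it does not depend on $\lambda$ or $\Omega$.

Let $(y_i)$ be a unit vector, and let $1_i$ be the indicator of $\{|v-(0,c)'\psi|\le K(R_1+1)a_i\}$. A shift $B$ changes $F_i(c)$ by at most $a_i^{-1/2}\langle|B|,1_i\rangle$. Moreover,

$$\Big\|\sum_i|y_i|a_i^{-1/2}1_i\Big\|^2\le CR_1\sum_{i,i'}|y_i||y_{i'}|2^{-|i-i'|/2}\le CR_1.$$

Lemma G(c) therefore gives

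$$\operatorname{var}\Big(\sum_iy_iF_i(c)\,\Big|\,\mathcal A_c\Big)\le CR_1.\tag{9}$$

Define

$$Z_i=\sum_{c\in\delta\mathbb Z^p,\ |c-z|\le R_2}1_{\mathcal A_c}\{F_i(c)-m_i\}.$$

For fixed $z$, the events in this sum are disjoint, and $Z_i$ is a function of the noise on $\mathcal S_z$. By (8), (9) and the Cauchy–Schwarz inequality, $|\sum_iy_iEZ_i|\le e^V\sqrt{CR_1}$. Hence

$$\sum_i(EZ_i)^2\le CR_1e^{2V}.\tag{10}$$

If $|\hat c^\delta-z|\le R_2$ and $\mathcal A_{\hat c^\delta}$ occurs, then $Z_i=F_i(\hat c^\delta)-m_i$. Choose in turn $R_1$ large, $R_2$ large and $\lambda_\epsilon$ small, all independently of the $a_i$. Then choose $\delta$ small. By (7) and Step 3,

$$|\nu(\lambda a_i^{3/2})-m_i-EZ_i|\le\epsilon/4\qquad\text{for all }i.$$

The same holds for $\lambda'$, with the same $m_i$. By (10), the number of indices with $|EZ_i|>\epsilon/4$ is bounded in each case by a constant depending only on $\epsilon$ and the model. This proves the claim. ∎

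**Proof of Theorem 1.** We write $\tilde O(x)$ for a bound by $x$ times a fixed power of $\log n$, and $o_*(1)$ for a term that is $O(n^{-\tau})$ for some $\tau>0$. An event is *almost certain* if it fails with probability $O(n^{-L})$ for every $L$. Such failures do not affect the moments below, because the empirical quantities are bounded by a power of $n$. All bounds are uniform over cubes.

Put

$$N=n/q,\qquad r=N^{-1/3},\qquad a=q^{-1/3}.$$

Condition 5 implies that $q^{-\alpha/d}=O(r)$, and that $a$, $r$ and $r^2/a^3$ are $o_*(1)$. Conditions 1–3 imply that $\partial_v\mu(x,0)=0$, that $\omega$ and $\sigma^2$ are bounded above and away from zero, and that $\Gamma$ is positive definite.

The number $n_j$ of observations in $I_j$ almost certainly satisfies $n_j=n\Pr(X_2\in I_j)\{1+O(r)\}$. We condition on such counts throughout. Different cubes are then independent. Write $E_j$ for expectation given $X_2\in I_j$.

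*Step 1: the criterion in one cube.* On $I_j$, evaluate $\phi$ at the position $\zeta$ of $X_2$ after rescaling $I_j$ to $[0,1]^d$. Let $h_n$ and $g_n$ be the projections of $h_o$ and $X_1$ on the span of $\phi$, for the inner product weighted by $\omega$. The weights are bounded above and below, so these projections are bounded in the supremum norm. Hence $\bar h=h_n-h_o$ and $g_n-g_o$ are $O(r)$.

Put $\tilde X=X_1-g_n(X_2)$ and $\psi=(\tilde X,\phi)$. Then

$$E_j[\omega\tilde X\phi']=0,\qquad E_j[\omega\bar h\phi]=0,\qquad E_j[\omega\bar h\tilde X]=E_j[\omega\bar h(g_o-g_n)]=O(r^2).$$

Write $\theta=\theta_o+rt$ and $h=h_n+r(c'\phi-t'g_n)$. With $\gamma=(t,c)$, define

$$H_j(\gamma)=r\sum_{i:X_{2i}\in I_j}\xi_i\big[1\{e_i<\bar h(X_{2i})+r\gamma'\psi_i\}-1\{e_i<\bar h(X_{2i})\}\big].$$

All admissible values satisfy $|\gamma|\le C/r$. On this range, conditions 1 and 3 give $EH_j(\gamma)\le C-|\gamma|^2/C$. For $|\gamma|=O(\log n)$, a Taylor expansion of $\mu$ and of $\partial_v\mu$ gives

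$$EH_j(t,c)=-\tfrac12t'\Gamma_jt-c'\Omega_jc+\tilde O(r),\qquad\nabla_tEH_j(t,c)=-\Gamma_jt+\tilde O(r),\tag{11}$$

where $\Gamma_j=(n_j/N)E_j[\omega\tilde X\tilde X']$ and $\Omega_j=(n_j/2N)E_j[\omega\phi\phi']$.

Increments of $H_j$ have variance at most $C|\gamma-\gamma'|$ and summands bounded by $r$. Apply Bernstein's inequality on a grid of mesh $n^{-3}$. Almost certainly, at most $\log^2n$ indicators change within one mesh of any grid point. So, almost certainly, for all $|\gamma|,|\gamma'|\le C/r$,

$$|(H_j-EH_j)(\gamma)-(H_j-EH_j)(\gamma')|\le C\{|\gamma-\gamma'|^{1/2}\log n+r\log^2n\}.\tag{12}$$

In particular, $H_j(\gamma)\le C(\log n)^{4/3}-|\gamma|^2/C$. The point $\gamma=0$ is admissible, so the estimator satisfies $|\hat t|\le C(\log n)^{2/3}$.

For $|t|\le(\log n)^{3/4}$ we have $H_j(t,0)\ge-C(\log n)^{3/2}$. The maximum over admissible $c$ is therefore attained in the cube $|c|_\infty\le\log n$, all of which is admissible for large $n$. Define, for such $t$ and for $|u|\le(\log n)^{3/4}/a$,

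$$V_j(t)=\max_{|c|_\infty\le\log n}H_j(t,c),\qquad\mathbb X_n(u)=a\sum_j\{V_j(au)-V_j(0)\}.$$

Almost certainly, $\mathbb X_n(u)$ equals $n^{-1/3}\{S(\theta_o+n^{-1/3}u)-S(\theta_o)\}$ and is maximized at $\hat u=n^{1/3}(\hat\theta-\theta_o)$.

Put $Q_j(u,u')=V_j(au)-V_j(au')$. By (11) and (12), almost certainly and uniformly in $u,u'$,

$$|Q_j(u,u')|\le\tilde O\big(\sqrt{a|u-u'|}+r\big).\tag{13}$$

*Step 2: the mean.* Apart from a term free of $t$, $V_j(t)$ is a fixed function of the observations $(v_i,X_i,\xi_i)$, where $v=(e-\bar h)/r-t'\tilde X$. We may censor $v$ outside a window $|v|\le C\log n$ without changing this function. By condition 2, the law $P_t$ of a censored observation is continuously differentiable in total variation. Inside the window, $|\nabla P_t|\le CrP_t$.

Let $\hat c$ maximize the criterion with the last observation omitted. Write the full maximum as the sum of three terms: the maximum without that observation, the contribution of that observation at $\hat c$, and a remainder $\mathcal L$. Then $\mathcal L\ge0$, and $\mathcal L=0$ when the observation is outside the window.

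Differentiate the product measure. The first term integrates to zero against $\nabla P_t$. The second gives the gradient in (11), evaluated at $\hat c$. Hence

$$\nabla EV_j(t)=-\Gamma_jt+\tilde O(r)+O(r\,n_jE\mathcal L).$$

The full maximum is at most the sum of the $n_j$ leave-one-out maxima divided by $n_j-1$. So adding the last observation raises the expected maximum by at most $EV_j(t)/n_j$. It follows that

$$n_jE\mathcal L\le EV_j(t)+\sup_{|c|_\infty\le\log n}|EH_j(t,c)|=\tilde O(1).$$

Integrating the gradient gives $EV_j(t)-EV_j(0)=-\frac12t'\Gamma_jt+|t|\,\tilde O(r)$. Since $qa^3=1$ and $r/a=o_*(1)$,

$$E\mathbb X_n(u)=-\tfrac12u'\Gamma_nu+|u|\,o_*(1),\qquad\Gamma_n=q^{-1}\sum_j\Gamma_j\to\Gamma.\tag{14}$$

*Step 3: the variance.* Fix $L$, and let $|u|,|u'|\le(\log n)^L$. For $x\in I_j$, put

$$\Omega_x=\tfrac12\iint\omega(x_1,x)\,p_X(x_1,x)\,\phi\phi'\,\pi(dx_1)\,d\zeta,$$

and let $\Delta^x_\lambda$ be defined from $W_x$ and $\Omega_x$. We show that, uniformly in $u,u'$ and $x\in I_j$,

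$$EQ_j(u,u')^2=E\Delta_1^x(a(u-u'))^2+a\,o_*(1).\tag{15}$$

Restrict $c$ to a grid of mesh $n^{-3}$ in its cube. By (11) and (12), this changes $Q_j$ by $\tilde O(r)$. Let $T$ be the product of $\{au,au'\}$ with the grid.

We first pass to a Gaussian process by Lindeberg's method with a soft maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). By (13), $|Q_j|\le R/2$ almost certainly, for some $R=\tilde O(\sqrt a)$ with $R\ge\sqrt a$. The same holds for its Gaussian analogues below. Replace $y^2$ by a function $\varphi(y)$ that equals $y^2$ on $[-R,R]$ and satisfies $|\varphi^{(i)}|\le CR^{2-i}$ for $0\le i\le3$. Replace each of the two maxima by $\vartheta^{-1}\log\sum_ce^{\vartheta H_j}$, with $\vartheta=r^{-1/3}$. This changes $\varphi(Q_j)$ by $\tilde O(R/\vartheta)$.

Since $\vartheta R\ge1$, the third derivative of the resulting function of $(H_j(\gamma))_{\gamma\in T}$ is at most $CR\vartheta^2$ in any direction of unit supremum norm. Each summand of $H_j$ is bounded by $r$, and is nonzero somewhere on $T$ with probability $\tilde O(r)$. The third moments of the supremum norms of the centered summands therefore add up to $\tilde O(r)$. For Gaussian vectors with the same covariances they add up to $\tilde O(r^{3/2})$. Swapping the summands one at a time gives a total error

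$$\tilde O\{R(\vartheta^{-1}+\vartheta^2r)\}=\tilde O(\sqrt a\,r^{1/3})=a\,o_*(1).$$

So we may replace $H_j$ by the Gaussian process with the same mean and covariance.

Add to this process an independent standard normal multiple of $EH_j/\sqrt{n_j}$, which is almost certainly $\tilde O(r)$. The result can be written as $EH_j(\gamma)+\mathbb W(\sqrt{\varrho_j}\,\chi_\gamma)$. Here $\mathbb W$ is white noise with intensity $\pi(dx_1)\,d\zeta\,dv$, and

$$\varrho_j(x_1,\zeta,v)=\frac{n_j\,p_X(x_1,x_2)}{n\Pr(X_2\in I_j)}\,E\big[\xi^2f(\bar h+rv\mid X,\xi)\mid X=(x_1,x_2)\big].$$

Take $\beta\le\min(\alpha,1)$ without loss of generality, and put $\epsilon_n=q^{-\beta/d}+r=o_*(1)$. On the relevant range of $v$,

$$\varrho_j=p_X(x_1,x)\sigma^2(x_1,x)+\tilde O(\epsilon_n),\qquad\Omega_j=\Omega_x+O(\epsilon_n),\qquad g_n=g_o(x)+O(\epsilon_n).$$

Since $|t|=\tilde O(a)$, replacing $g_n$ by $g_o(x)$ in $\chi_\gamma$ changes the process by $\tilde O(\sqrt{a\epsilon_n})$. By (11), the process is thus almost certainly within $\tilde O(a+r+\sqrt{a\epsilon_n})$ of $H^x+\mathcal E$ on $T$. Here $H^x(t,c)=W_x(t,c)-c'\Omega_xc$, and $\mathcal E$ collects the errors in $\sqrt{\varrho_j}$ and $\Omega_j$. A Gaussian union bound gives, almost certainly,

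$$|\mathcal E(\gamma)-\mathcal E(\gamma')|\le\tilde O(\epsilon_n)|\gamma-\gamma'|^{1/2},\qquad|H^x(\gamma)-H^x(\gamma')|\le\tilde O(1)|\gamma-\gamma'|^{1/2}.$$

Let $\hat\gamma$ maximize $H^x$ on $T$. By Theorem 3, except with probability $\tilde O(\epsilon_n^{1/4})$,

$$\operatorname{gap}(\ell)>\epsilon_n^{1/4}\sqrt\ell\qquad\text{for all }\ell=2^ia/\epsilon_n,\ i\ge0.$$

Only $O(\log n)$ of these scales are below the diameter of $T$.

For each of the two values of $t$, there is a point within $\tilde O(a)$ of $\hat\gamma$ at which $H^x$ and $H^x+\mathcal E$ are within $\tilde O(\sqrt a)$ of their values at $\hat\gamma$. For large $n$, $\epsilon_n^{1/4}\sqrt\ell$ exceeds $\tilde O(\sqrt a+\epsilon_n\sqrt\ell)$ at all the above scales. So, for both values of $t$, the maxima over $c$ of $H^x$ and of $H^x+\mathcal E$ are attained within $a/\epsilon_n$ of $\hat\gamma$. On that set $\mathcal E$ varies by $\tilde O(\sqrt{a\epsilon_n})$.

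Dropping $\mathcal E$ and the earlier errors therefore changes the difference of the two maxima by $\sqrt a\,o_*(1)$, except with probability $o_*(1)$. Finally, extending the maxima of $H^x$ from the grid to $\mathbb R^p$ almost certainly changes them by $\tilde O(n^{-3/2})$. As $|\varphi|\le\tilde O(a)$ and $|\varphi'|\le\tilde O(\sqrt a)$, this proves (15).

Average (15) over $x\in I_j$, sum over $j$, and use (4):

$$a^2\sum_jEQ_j(u,u')^2=\int E\Delta^x_{a^{3/2}}(u-u')^2\,dx+o_*(1).\tag{16}$$

The fields $W_x$ satisfy the assumptions of Section 4 with a common constant. By Theorem 4 and dominated convergence, the integral is at most $C|u-u'|$ and converges to $\kappa(u-u')$ as defined in (2). Theorem 4 also gives the homogeneity of $\kappa$. It gives (1) because $\phi$ contains the constant function.

*Step 4: equicontinuity.* Let $\mathbb G_n=\mathbb X_n-E\mathbb X_n$.

For fixed data, the vector $(V_j(t))_{j\le q}$ takes at most $n^C$ values as $t$ varies. To see this, note that the indicators in a cube have at most $n^C$ patterns, each defining a polyhedron in $(t,c)$. Eliminating the $p$ coordinates of $c$ describes its projection by at most $n^C$ linear inequalities. All the $V_j$ are constant on each face of the resulting hyperplane arrangement in $\mathbb R^k$.

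Symmetrization, the maximal inequality for finite classes, and (13) now give, for every $\delta>0$,

$$E\sup_{|u-u'|\le\delta}|\mathbb G_n(u)-\mathbb G_n(u')|\le\tilde O\big(\sqrt\delta+r/\sqrt a\big).\tag{17}$$

On $|u|,|u'|\le(\log n)^L$ we can remove the logarithms. Fix $m>2k$. By Rosenthal's inequality, (13) and (16), there is $\tau>0$ such that

$$\{E|\mathbb G_n(u)-\mathbb G_n(u')|^m\}^{1/m}\le C(|u-u'|^{1/2}+n^{-\tau}).$$

Apply Kolmogorov's chaining argument on dyadic grids down to mesh $n^{-2\tau}$, and use (17) below that mesh. This shows that $\mathbb G_n$ is asymptotically equicontinuous on compact sets. It also gives $E\sup_{|u|\le R}|\mathbb G_n(u)|\le C\sqrt R$ for $1\le R\le(\log n)^L$. Taking $L$ large and using (17) for larger $R$, we obtain

$$E\sup_{|u|\le R}|\mathbb G_n(u)|\le CR\qquad\text{for }1\le R\le(\log n)^{3/4}/a.\tag{18}$$

*Step 5: conclusion.* For fixed $u,u'$, Step 2 gives $EQ_j=O(a^2)$. So (16) implies that

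$$\operatorname{var}\{\mathbb G_n(u)-\mathbb G_n(u')\}\to\kappa(u-u').$$

Covariances converge by polarization, and (13) gives Lyapunov's condition. Together with Step 4 and (14), this proves the convergence of $\mathbb X_n$ on compact sets.

By (14), $E\mathbb X_n(u)\le-|u|^2/C$ for $|u|\ge1$ and large $n$. Since $\mathbb X_n(\hat u)\ge0$, applying (18) on dyadic shells gives $\Pr(|\hat u|>R)\le C/R+o(1)$. The limit process tends to $-\infty$ as $|u|\to\infty$. It has a unique maximizer, by (1) and Lemma G(d). The argmax theorem [van der Vaart and Wellner (1996, Theorem 3.2.2)] gives the limit of $\hat u$.

These limits hold along every sequence of counts of the kind fixed at the start, and hence also unconditionally. ∎

**Proof of Theorem 2.** We use the notation of the last proof. With probability tending to one,

$$\hat\kappa(w)=a^2\sum_jQ_j(\hat u+w,\hat u)^2.$$

By the symmetrization argument of Step 4 and (13), for fixed $R$,

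$$E\sup_{|u|\le R}\Big|a^2\sum_j\{Q_j(u+w,u)^2-EQ_j(u+w,u)^2\}\Big|=\tilde O(q^{-1/2}).$$

By (16), the mean converges to $\kappa(w)$ uniformly in $|u|\le R$. Tightness of $\hat u$ gives the first assertion.

Next,

$$s_n^2\hat\Gamma(w)=2\mathbb X_n(\hat u)-\mathbb X_n(\hat u+s_nw)-\mathbb X_n(\hat u-s_nw).$$

By (14) and (18), this equals $s_n^2w'\Gamma_nw+O_p(s_n)$, which gives the second assertion.

If $k=1$, then $\kappa(u)=\kappa(1)|u|$, so $G$ has the law of $\sqrt{\kappa(1)}\,\mathbb B$. By Brownian scaling, the limit in Theorem 1 has the law of $\{4\kappa(1)/\Gamma^2\}^{1/3}\arg\max_u\{\mathbb B(u)-u^2\}$. ∎

**Proof of Proposition 1.** The median restriction gives $\eta\ge1/2$ for $v<0$ and $\eta\le1/2$ for $v>0$. Hence $\eta(0,x)=1/2$, and both values of $Y$ have conditional probability bounded away from zero.

The densities of $e$ given $(X,Y)$ are $f_e\eta/\Pr(Y=1\mid X)$ and $f_e(1-\eta)/\Pr(Y=0\mid X)$. They satisfy condition 2.

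Finally, $\partial_v\mu=f_e(2\eta-1)$. This is nonnegative for $v<0$, nonpositive for $v>0$, and at least $|v|/C$ in absolute value near zero. Integrating gives condition 3. Differentiating at zero gives the formula for $\omega$, and the formula for $\sigma^2$ follows from $\xi^2=1$. ∎
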